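Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Least-Squares Proof of the Aussel–Hadjisavvas Existence Theorem

**Abstract** Aussel and Hadjisavvas showed that a coercive quasimonotone variational inequality on a convex set has a strong solution, provided that a suitable truncation of the set is weakly compact and that the operator locally contains upper sign-continuous operators with nonempty, convex, w\*-compact values. We give a short, self-contained proof of this theorem in its full generality. The only auxiliary result is the first-order condition for minimizing a sum of squares. It replaces both the KKM principle and Sion's minimax theorem.

**Key Words:** Variational inequalities, quasimonotone operators, upper sign-continuity, least squares, elementary proofs.

## 1 Introduction and Definitions

Let $X$ be a real normed space with dual $X^*$, let $K\subseteq X$ be convex, and let $T:K\to 2^{X^*}$. A point $x\in K$ is a *strong solution* of the Stampacchia variational inequality if

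$$\exists\, x^*\in T(x):\quad \langle x^*,y-x\rangle\ge 0\quad\text{for all } y\in K. \tag{1}$$

Aussel and Hadjisavvas (Ref. 1, Theorem 2.1) obtained such solutions for quasimonotone operators on Banach spaces, under the hypotheses of Theorem 2.1 below. They first find a local solution of the Minty inequality on a truncation of $K$, distinguishing whether or not $T$ is properly quasimonotone. In the properly quasimonotone case they quote an existence theorem of Ref. 2, which is an application of the Knaster–Kuratowski–Mazurkiewicz (KKM) principle. They then pass to a weak Stampacchia solution, make it strong by Sion's minimax theorem (Ref. 3), and remove the truncation. The same case distinction and the same appeal to Ref. 2 appear in later work, e.g. Ref. 4. The sets involved are convex, so the general KKM principle can be replaced by its convex version, which has elementary inductive proofs (Refs. 5–7). This gives the simplest earlier route that we know. It still requires both an intersection theorem and a minimax or separation theorem.

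This note shows that the separation step is enough. When it is carried out by least squares, the separating multipliers are the positive parts of the given functions at a single point. For a family of minimal size no multiplier can vanish, so all the functions are positive at that point. This observation does the work of the KKM principle.

We need two definitions. The operator $T$ is *quasimonotone* (Ref. 8) if, whenever $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge 0.$$

An operator $S$ with nonempty values on a convex set $D$ is *upper sign-continuous* (Ref. 9) if, for all $x,y\in D$,

$$\sup_{x^*\in S(x)}\langle x^*,y-x\rangle<0\ \Longrightarrow\ \exists\, z\in\,]x,y[,\ \exists\, z^*\in S(z):\ \langle z^*,y-x\rangle<0. \tag{2}$$

This is the contrapositive of the implication used as the definition in Ref. 1. We write $s^+=\max\{s,0\}$, $\operatorname{co}$ for the convex hull, and $\overline B(0,r)$ for the closed ball of radius $r$ about the origin.

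## 2 Existence Result

The lemma below is the classical nearest-point separation of a compact convex set from an orthant, with the multipliers kept explicit. Squared positive parts were used for matrix games by Brown and von Neumann (Ref. 10), and for minimax theorems in Refs. 11–12.

**Lemma 2.1** Let $Q$ be a nonempty compact convex subset of a real topological vector space. Let $f_1,\dots,f_n$ be continuous affine functions with $\max_i f_i>0$ everywhere on $Q$. Then there exists $q\in Q$ such that

$$\sum_{i=1}^n f_i(q)^+\,f_i(u)>0\quad\text{for all } u\in Q.$$

**Proof:** Let $q$ minimize $\varphi=\sum_i (f_i^+)^2$ on $Q$, and let $u\in Q$. The derivative of $s\mapsto(s^+)^2$ is $2s^+$. Hence the right derivative of $t\mapsto\varphi(q+t(u-q))$ at $0$ equals $2\sum_i f_i(q)^+\big(f_i(u)-f_i(q)\big)$. It is nonnegative, so $\sum_i f_i(q)^+f_i(u)\ge\varphi(q)>0$. □

We now prove the theorem of Ref. 1 by applying the lemma once in $X^*$ and once in $X$.

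**Theorem 2.1** Let $K$ be a nonempty convex subset of a real normed space $X$, and let $T:K\to2^{X^*}$ be quasimonotone. Assume that, for some $\rho'>\rho>0$:

(a) for each $x\in K$ with $\|x\|>\rho$, there is $y\in K$ with $\|y\|<\|x\|$ and $\langle x^*,x-y\rangle\ge0$ for all $x^*\in T(x)$;

(b) the set $C=K\cap\overline B(0,\rho')$ is nonempty and weakly compact;

(c) each $x\in K$ has a convex neighborhood $V_x$ and an upper sign-continuous operator $S_x:V_x\cap K\to2^{X^*}$, with nonempty, convex, w\*-compact values, such that $S_x(y)\subseteq T(y)$ for all $y\in V_x\cap K$.

Then some $x\in K$ satisfies (1).

**Proof:** Suppose that no point of $K$ satisfies (1).

*Step 1. For every $x\in C$ and $\varepsilon>0$, there exist $z\in C$ and $z^*\in T(z)$ with*

$$\|z-x\|<\varepsilon\quad\text{and}\quad\langle z^*,x-z\rangle>0. \tag{3}$$

Since (1) fails at $x$, the w\*-open sets $\{x^*:\langle x^*,x-y\rangle>0\}$, $y\in K$, cover $S_x(x)$. Take a finite subcover, given by $y_1,\dots,y_m$, and apply Lemma 2.1 to the functions $x^*\mapsto\langle x^*,x-y_j\rangle$ on $S_x(x)$. The resulting multipliers are nonnegative and not all zero. The corresponding weighted mean $y\in K$ of the $y_j$ satisfies

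$$\langle x^*,x-y\rangle>0\quad\text{for all } x^*\in S_x(x). \tag{4}$$

Choose $a\in K$ with $\|a\|<\rho'$ and $\langle x^*,x-a\rangle\ge0$ for all $x^*\in T(x)$: take $a=x$ if $\|x\|<\rho'$, and use (a) otherwise. Inequality (4) is preserved when $y$ is replaced by a point of $]a,y]$ or of $]x,y]$. Moving $y$ toward $a$, we arrange that $y\in C$. Moving it next toward $x$, we arrange that $y\in C\cap V_x$ and $\|y-x\|<\varepsilon$.

Because $S_x(x)$ is w\*-compact, (4) gives $\sup_{x^*\in S_x(x)}\langle x^*,y-x\rangle<0$. By (2), there are $z\in\,]x,y[\,\subseteq C$ and $z^*\in S_x(z)\subseteq T(z)$ with $\langle z^*,y-x\rangle<0$. Since $z-x=t(y-x)$ with $0<t<1$, this proves (3).

*Step 2. The contradiction.*

By Step 1, the weakly open sets $\{u:\langle z^*,u-z\rangle>0\}$, with $z\in C$ and $z^*\in T(z)$, cover $C$. By (b), finitely many of them do. As $C$ is convex, there is therefore a nonempty finite family of pairs $z_i\in C$, $z_i^*\in T(z_i)$ for which the functions $f_i(u)=\langle z_i^*,u-z_i\rangle$ satisfy

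$$\max_{1\le i\le n} f_i>0\quad\text{on } P=\operatorname{co}\{z_1,\dots,z_n\}. \tag{5}$$

Among all nonempty families of such pairs that satisfy (5), take one with $n$ least. Lemma 2.1 gives $x\in P$ with $\sum_i f_i(x)^+f_i>0$ on $P$. Thus $I=\{i:f_i(x)>0\}$ is nonempty, and $\max_{i\in I}f_i>0$ on $P$, in particular on $\operatorname{co}\{z_i:i\in I\}$. By minimality, $f_i(x)>0$ for every $i$.

Apply Step 1 at this $x$, with $\varepsilon$ so small that the point $z$ in (3) satisfies $\langle z_i^*,z-z_i\rangle=f_i(z)>0$ for every $i$. Quasimonotonicity gives $\langle z^*,z-z_i\rangle\ge0$ for every $i$. Since $x$ is a convex combination of the $z_i$, we obtain $\langle z^*,z-x\rangle\ge0$, contradicting (3). □

The hypotheses are those of Theorem 2.1 of Ref. 1, except that $X$ need not be complete. In particular, $K$ need not be closed or bounded, and the values of $T$ may be unbounded or nonconvex.

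Several ingredients of the proof are borrowed. The auxiliary point $a$ and the use of upper sign-continuity, a form of Minty's argument, come from Ref. 1. So does the final use of quasimonotonicity near $x$, which is the idea of Proposition 2.1 of that paper. The passage from (5) to a point where all the $f_i$ are positive is, in contrapositive form, the half-space case of the convex KKM principle (Refs. 5–7). That principle is closely related to Klee's intersection theorem (Ref. 13), and minimal covers are used together with Klee's theorem in Ref. 7. The contribution of this note is to read the required point directly from the least-squares multipliers, and so to reduce the whole theorem to Lemma 2.1.

We close by comparing this proof with the elementary version of the earlier one. Avoiding Brouwer's theorem is not in itself new, since Refs. 5–7 already allow it. The earlier route, however, needs a minimax or separation theorem to produce a strong solution, and it needs the convex KKM principle in addition. In Ref. 6, that principle is proved by induction: one chooses $n$ auxiliary points, minimizes the largest of $n$ distance functions on their convex hull, and perturbs the minimizer. In Ref. 7, it is proved by two inductions, one of which slices the sets with a separating hyperplane. Here Lemma 2.1 supplies the separation that was needed in any case, and the second theorem is replaced by the short paragraph following (5). Proper quasimonotonicity and the case distinction based on it disappear, as do the intermediate sets of Minty, local Minty and weak solutions. No result is assumed beyond the attainment of extrema on compact sets and one-variable calculus.
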